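\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\rspan}{rowspan}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\uncut}{uncut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\xS}{x^\star}
\newcommand{\PeqNP}{\mathrm{P}=\mathrm{NP}}
\newcommand{\PneNP}{\mathrm{P}\neq\mathrm{NP}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
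\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{What Survives Sparse Adversarial Corruption in Polynomial Time:\\ A Trichotomy for Linear Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $y=A\xS+e$ with $\|e\|_0\le q$, and let $\cR_k$ be the intersection of the row spaces left by all deletions of $k$ rows of $A$. Halder et al.\ showed that the information about $\xS$ that survives every corruption is its projection onto $\cR_{2q}$. They recover it by $\ell_0$ minimization. We ask how much of it can be recovered in polynomial time.

When each row has at most two nonzero entries, we recover the projection onto $\cR_{3q}$ in deterministic polynomial time, for arbitrary rational coefficients and worst-case corruptions. Assuming the Unique Games Conjecture and $\PneNP$, the constant $3$ cannot be lowered, even if every measurement is a sum of two unknowns. The gap belongs to partial recovery alone: for the same matrices, exact recovery is efficient whenever it is possible. We then classify all finite libraries of rational linear sensors, assuming only $\PneNP$. Direct readings and differences allow efficient recovery of $\cR_{2q}$. Any other library of sensors in at most two variables allows $\cR_{3q}$ but not $\cR_{2q}$. A single sensor type in three or more variables rules out $\cR_{Cq}$ for every constant $C$. Finally, weighted $\ell_1$ decoding attains $\cR_{2q}$ for all row multiplicities and all $q$ exactly when the rows form a regular matroid.
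\end{abstract}

\section{Introduction}\label{sec:intro}

Probes in a communication network, meters in a power grid and nodes of a sensor field each report a combination of a few unknowns, and some of the reports may be forged. The standard model is
\begin{equation}\label{eq:model}
y=A\xS+e,\qquad A\in\R^{m\times n},\qquad \|e\|_0\le q .
\end{equation}
The classical theory gives conditions on $A$ under which all of $\xS$ can be recovered \cite{CT,FTD}. Halder, Reiffers-Masson, A\"issa-El-Bey and Thoppe \cite{HRAT} determined what remains when these conditions fail. Write $A_T$ for the rows of $A$ indexed by $T$, and for $k\ge0$ put
\begin{equation}\label{eq:Rk}
\cR_k:=\bigcap_{T\subseteq[m],\ |T|\ge m-k}\rspan(A_T).
\end{equation}
They proved that the uniformly recoverable information is the projection of $\xS$ onto the \emph{robust subspace} $\cR_{2q}$, and that every minimizer of $\|y-Ax\|_0$ has the correct projection.

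This does not say what an efficient decoder can learn. Computing $\cR_{2q}$ is NP-hard \cite{HRAT}, and so is approximating the $\ell_0$ objective \cite{ABSS}. A decoder, however, has to do neither. It only has to output a vector with the correct projection, and that vector may fit the data badly in all other directions. The following example shows that even this task can hide a hard problem.

\begin{example}\label{ex:cut}
Let $G$ be a cubic graph on $h$ vertices. Take an unknown $\lambda$ and one unknown $x_u$ per vertex. Measure $x_u-\lambda$ and $x_u+\lambda$ three times each, and measure $x_u+x_v$ for every edge $uv$. The cheapest way to change $\lambda$ alters $d(G)=3h+u(G)$ measurements, where $u(G)$ is the number of edges missed by a maximum cut. Now let two such systems share $\lambda$. There is a vector $y$ that is explained by $\lambda=0$ with $d(G_1)$ corruptions and by $\lambda=1$ with $d(G_2)$ corruptions (see Lemma~\ref{lem:select}). If these numbers differ and $q$ is the smaller one, then $\lambda$ is robust. Its value tells us which of $u(G_1)$ and $u(G_2)$ is smaller.
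\end{example}

So some robust information is out of reach, and we are led to the following question.

\medskip
\noindent\textit{For which $k$ can the projection of $\xS$ onto $\cR_k$ be recovered from \eqref{eq:model} in polynomial time?}
\medskip

For measurements that involve at most two unknowns, we show that $k=3q$ suffices and, under the Unique Games Conjecture (UGC) and $\PneNP$, that the constant $3$ is optimal. Two thirds of these deletions account for ambiguity, and the last third is the price of computation. A proof of the UGC \cite{Khot} has been announced \cite{UGT}. We keep it as an explicit hypothesis wherever we use it.

\subsection{Our Contributions}

All algorithmic statements concern rational inputs and worst-case corruptions.

\begin{enumerate}
\item In Theorem~\ref{thm:decode}, we recover the projection onto $\cR_{3q}$ in polynomial time for every matrix with at most two nonzero entries per row. The algorithm also handles vector-valued unknowns of fixed dimension, and nonlinear measurements over finite alphabets, provided that each two-variable measurement determines either variable from the other.

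\item In Theorem~\ref{thm:three}, we show that $\cR_{(3-\varepsilon)q}$ cannot be recovered efficiently for these matrices, assuming the UGC and $\PneNP$.

\item In Theorem~\ref{thm:tri}, we sort all finite libraries of linear sensors into three classes, assuming $\PneNP$. Efficient decoding loses nothing in the first class, a constant factor in the second, and more than any constant in the third.

\item For rows with at most two nonzero entries, Theorem~\ref{thm:compute} computes a subspace between $\cR_{2k}$ and $\cR_k$. The factor $2$ is optimal under the UGC and $\PneNP$. As a consequence, exact recovery for such matrices is efficient up to the information-theoretic limit (Corollary~\ref{cor:exact}).

\item We take up $\ell_1$-recoverability, which \cite{HRAT} leaves open. For an arbitrary matrix, $\ell_1$ decoding recovers the projection onto $\cR_{(1+\kappa)q}$, where $\kappa$ is the circuit imbalance (Theorem~\ref{thm:l1}). Weighted $\ell_1$ decoding attains $\cR_{2q}$ for all row multiplicities and all $q$ if and only if the row matroid is regular (Theorem~\ref{thm:regular}).
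\end{enumerate}

Section~\ref{sec:apps} applies these results to network tomography and phasor measurements. Section~\ref{sec:related} compares them with earlier work.

\section{Formalizing Efficient Robustness}\label{sec:prelim}

\subsection{The Chain of Robust Subspaces}

Taking orthogonal complements in \eqref{eq:Rk}, as in \cite{HRAT}, gives
\begin{equation}\label{eq:Nk}
\cN_k:=\cR_k^\perp=\sum_{|T|\ge m-k}\ker(A_T)=\Span\{v:\|Av\|_0\le k\}.
\end{equation}
Thus $\hat x$ and $\xS$ have the same projection onto $\cR_k$ exactly when $\hat x-\xS\in\cN_k$. For a single unknown $\lambda$, with coordinate vector $\mathbf 1_\lambda$, put
\[
d_A(\lambda):=\min\{\|Av\|_0: v_\lambda=1\}.
\]
By \eqref{eq:Nk}, $\mathbf 1_\lambda\in\cR_k$ if and only if $d_A(\lambda)>k$. In coding theory, $d_A(\lambda)$ is called the separation of $\lambda$ \cite{DR}.

\subsection{Decoders and Sensor Libraries}

\begin{definition}
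A \emph{$C$-decoder} for a class of rational matrices is a deterministic polynomial-time algorithm with the following property. Given $A$ in the class, a rational $y$ and an integer $q\ge1$, it outputs $\hat x$ such that $\hat x-\xS\in\cN_{Cq}$ for every $\xS$ with $\|y-A\xS\|_0\le q$.
\end{definition}

A $2$-decoder recovers all robust information in the sense of \cite{HRAT}. We may assume $q\le m$, since $\cN_m=\R^n$.

\begin{definition}
A \emph{sensor library} $\Gamma$ is a finite set of linear forms whose coefficients are nonzero rationals. In a \emph{$\Gamma$-matrix}, each row is a form from $\Gamma$ applied to distinct unknowns. Rows may be repeated. The \emph{gain} of a form $ax+by$ is $-b/a$.
\end{definition}

\subsection{Pairwise Systems}

Our algorithm uses little linearity, so we state it more generally.

\begin{definition}\label{def:pair}
A \emph{pairwise system} has unknowns $x_1,\dots,x_n$ in a set $D$ and measurements $f=(f_1,\dots,f_m)$, each depending on one or two unknowns. If $f_i$ depends on two, then each nonempty level set of $f_i$ must be the graph of a bijection of $D$. We consider two kinds of input.
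\begin{itemize}
\item[(L)] $D=\R^s$ for a fixed $s$. Each $f_i$ is either $Mx_u$ with $M$ rational, or $Mx_u+M'x_v$ with $M,M'$ rational and invertible.
\item[(F)] $D$ is finite, and the $f_i$ are given by tables.
\end{itemize}
\end{definition}

Case (L) with $s=1$ consists of the matrices with at most two nonzero entries per row. Case (F) includes synchronization over any finite group. We assume that each reported value $y_i$ lies in the range of $f_i$. A value outside the range is certainly corrupted and can be replaced by any value inside it.

\section{Main Results}\label{sec:main}

\subsection{Recovering \texorpdfstring{$\cR_{3q}$}{R(3q)}}

\begin{theorem}\label{thm:decode}
There is a deterministic polynomial-time algorithm that takes a pairwise system of kind (L) or (F), a vector $y$ and an integer $q\ge1$, and outputs $\hat x$ with the following property. If $f(\xS)$ differs from $y$ in at most $q$ measurements, then there is a sequence
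\[
\xS=x^{(0)},\ x^{(1)},\ \dots,\ x^{(t)}=\hat x
\]
in which $f(x^{(j-1)})$ and $f(x^{(j)})$ differ in at most $3q$ measurements for each $j$. In particular, the rational matrices with at most two nonzero entries per row have a $3$-decoder.
\end{theorem}

The decoder assembles $\hat x$ from pieces. A \emph{patch} is a set $W$ of unknowns together with an assignment $z\in D^W$. It \emph{explains} measurement $i$ if all unknowns of $f_i$ lie in $W$ and $f_i(z)=y_i$. Its \emph{cost} is the number of measurements that involve an unknown of $W$ and are not explained. A patch is \emph{cheap} if its cost is at most $2q$. We will partition the unknowns into cheap patches.

We use three lemmas. The first is iterative reweighting in the style of Clarkson \cite{Clarkson}. For lengths $\ell_1,\dots,\ell_m>0$, write $\ell(T)=\sum_{i\in T}\ell_i$.

\begin{lemma}\label{lem:mw}
Let $k\ge1$ and $N>20k^3\ln m$ be integers. Start from unit lengths. In each of $N$ rounds, take a set $T\subseteq[m]$ with
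\begin{equation}\label{eq:short}
\ell(T)\le \frac{\ell([m])}{k+1/2},
\end{equation}
and multiply the lengths on $T$ by $1+1/(4k)$. Then every $S\subseteq[m]$ with $|S|\le k$ is disjoint from at least one of the $N$ sets.
\end{lemma}

\begin{proof}
Put $\tau=1/(4k)$. If $S$ meets all the sets, then some $i\in S$ lies in at least $N/k$ of them. Comparing the final length of $i$ with the final total length gives
\[
\frac Nk\,\tau\Bigl(1-\frac\tau2\Bigr)\le\frac Nk\ln(1+\tau)\le\ln m+\frac{\tau N}{k+1/2}.
\]
Since $\frac{1-\tau/2}{k}-\frac1{k+1/2}=\frac{3/8-1/(16k)}{k(k+1/2)}\ge\frac1{5k^2}$, this forces $N\le20k^3\ln m$.
\end{proof}

The second lemma is a region-growing argument of the kind behind the half-integral relaxations in \cite{GVY,IWY}. Fix an unknown $r$ and a value $\alpha\in D$. A \emph{conflict} for $(r,\alpha)$ is a set $T$ of measurements such that no $x$ with $x_r=\alpha$ satisfies $f_i(x)=y_i$ for all $i\in T$.

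\begin{lemma}\label{lem:grow}
Given $r$, $\alpha$ and positive lengths, one can find in polynomial time either a cheap patch containing $r$, or a conflict $T$ for $(r,\alpha)$ with $\ell(T)\le\ell([m])/(q+1/2)$.
\end{lemma}

\begin{proof}
View the measurements as edges of a graph on the unknowns, with a loop for each one-variable measurement. Work in the component of $r$, and let $\rho(u)$ be the distance from $r$ to $u$. Set $z_r=\alpha$, and extend $z$ along a shortest-path tree in the unique way that satisfies the tree edges. If $z$ satisfies every edge of the component, we have a patch of cost $0$.

Otherwise let $L$ be the minimum of $\rho(u)+\rho(v)+\ell_i$ over the edges $i=uv$ violated by $z$. A minimizing edge and the two tree paths to its ends form a conflict $T$ with $\ell(T)\le L$. For $0\le\theta<L/2$, consider the restriction of $z$ to $W_\theta=\{u:\rho(u)\le\theta\}$. There are at most $n$ such patches, and all contain $r$.

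Take an edge $i=uv$ with $\rho(u)\le\rho(v)\le\rho(u)+\ell_i$. If $z$ satisfies it, then it contributes to the cost only for $\rho(u)\le\theta<\rho(v)$. If $z$ violates it, then it contributes only for $\rho(u)\le\theta<L/2$, and
\[
L/2-\rho(u)\le\bigl(\rho(v)-\rho(u)+\ell_i\bigr)/2\le\ell_i .
\]
In both cases the interval has length at most $\ell_i$. Hence $\int_0^{L/2}\cost(W_\theta)\,d\theta\le\ell([m])$. If none of the patches is cheap, then $(2q+1)L/2\le\ell([m])$, and we return $T$.
\end{proof}

The third lemma is an uncrossing step, as used for min-max multiway cut in \cite{ST}. The two patches need not agree on their overlap.

\begin{lemma}\label{lem:uncross}
Let $(W_1,z_1)$ and $(W_2,z_2)$ be patches. Restrict $z_1$ to $W_1\setminus W_2$ and $z_2$ to $W_2\setminus W_1$. Then
\[
\cost(W_1\setminus W_2)+\cost(W_2\setminus W_1)\le\cost(W_1)+\cost(W_2).
\]
\end{lemma}

\begin{proof}
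A measurement with no unknown in $W_1\cap W_2$ contributes equally to both sides. Suppose that a measurement has an unknown in $W_1\cap W_2$ and contributes to the left side. By symmetry, say that its other unknown lies in $W_1\setminus W_2$. Then it contributes exactly $1$ to the left side, and it contributes $1$ to $\cost(W_2)$.
\end{proof}

\begin{algorithm}[t]
\caption{Decoding a pairwise system}\label{alg:decode}
\begin{algorithmic}[1]
\For{each unknown $r$}
\State find a cheap patch containing $r$ (Lemmas~\ref{lem:mw} and~\ref{lem:grow})
\EndFor
\While{two patches overlap}
\State remove the overlap from one of them, keeping it cheap (Lemma~\ref{lem:uncross})
\EndWhile
\State \Return the assignment $\hat x$ that agrees with every patch
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
We analyze Algorithm~\ref{alg:decode}. Let $S$ be the set of measurements on which $f(\xS)$ and $y$ differ.

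\emph{Finding a cheap patch.} To \emph{try} a value $\alpha$ at $r$, run the reweighting of Lemma~\ref{lem:mw} with $k=q$, using Lemma~\ref{lem:grow} in every round. The trial succeeds if a cheap patch appears. Otherwise it produces $N=O(q^3\log m)$ conflicts for $(r,\alpha)$, and one of them avoids $S$. That conflict is satisfied by $\xS$. So the trial cannot fail for $\alpha=\xS_r$, and in case (F) it suffices to try every $\alpha\in D$.

In case (L), search recursively over rational affine subspaces $E\subseteq\R^s$, starting from $\R^s$. Try any rational $\alpha\in E$. If the trial fails, compute for each of its conflicts $T$ the affine space $E_T$ of values taken by $x_r$ on the solutions of the equations in $T$. Recurse on each nonempty $E\cap E_T$. Since $\alpha\notin E_T$, the dimension drops at each level, so there are at most $(N+1)^s$ trials. If $\xS_r\in E$, then $\xS_r\in E\cap E_T$ for a conflict $T$ that avoids $S$. Along this branch a trial succeeds, at the latest when $E=\{\xS_r\}$. As $s$ is fixed, all numbers have polynomial size.

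\emph{Removing overlaps.} If two cheap patches overlap, then by Lemma~\ref{lem:uncross} one of them is still cheap without the overlap. This step preserves the union of the patches and decreases their total size. After at most $n^2$ steps, the nonempty patches $W_1,\dots,W_t$ partition the unknowns.

\emph{The sequence.} Let $x^{(j)}$ equal $\hat x$ on $W_1\cup\dots\cup W_j$ and $\xS$ elsewhere. Passing from $x^{(j-1)}$ to $x^{(j)}$ affects only measurements that involve $W_j$. At most $2q$ of these are unexplained by the $j$th patch. An explained measurement $i$ changes from $f_i(\xS)$ to $y_i$, which is a change only if $i\in S$. So at most $3q$ measurements change.

For a matrix, each difference $x^{(j)}-x^{(j-1)}$ lies in $\cN_{3q}$ by \eqref{eq:Nk}, and so does their sum.
\end{proof}

\begin{remark}
The output may violate far more than $3q$ measurements. What matters is that it is joined to $\xS$ by a chain of ambiguities. In the language of \cite{HRAT}, every function that is robust against $\lceil3q/2\rceil$ corruptions takes the same value at $\hat x$ and at $\xS$. This reading also applies to the nonlinear case (F).
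\end{remark}

\subsection{The Constant 3 Is Optimal}

\begin{theorem}\label{thm:three}
Assume the UGC and $\PneNP$. For every $\varepsilon>0$, the library $\{x+y\}$ has no $(3-\varepsilon)$-decoder.
\end{theorem}

A decoder promises nothing about quantities that are not robust, so a reduction has to guarantee robustness. We obtain it by gluing two instances together, and then use Selman's argument that SAT is not P-selective unless $\PeqNP$ \cite{Selman}.

\begin{lemma}\label{lem:select}
Fix a set of allowed row types and rationals $0\le a\le b<c$ with $b>0$. Suppose that a polynomial-time map sends each Boolean formula to a matrix $A$ with allowed rows, an unknown $\lambda$, and a polynomially bounded integer $B\ge1$, such that
\[
aB\le d_A(\lambda)\le bB\ \text{ if the formula is satisfiable},\qquad d_A(\lambda)\ge cB\ \text{ otherwise}.
\]
If these row types have a $C$-decoder with $C<(a+c)/b$, then $\PeqNP$.
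\end{lemma}

\begin{proof}
Take two formulas, with matrices $A_1$ and $A_2$. By repeating rows, we may assume that they have the same $B$, and that $q:=\lfloor bB\rfloor\ge1$. Let the two systems share $\lambda$ and no other unknown, and let $A$ be the combined matrix. Choose $v_j$ with $\lambda$-coordinate $1$ and $\|A_jv_j\|_0=d_j:=d_{A_j}(\lambda)$. Then $d_A(\lambda)=d_1+d_2$. The vector $y=(A_1\mathbf 1_\lambda,\,0)$ has two explanations.
\begin{itemize}
\item The signal equal to $\mathbf 1_\lambda-v_1$ on the first system and $0$ on the second has $\lambda=0$ and $d_1$ corruptions.
\item The signal equal to $\mathbf 1_\lambda$ on the first system and $v_2$ on the second has $\lambda=1$ and $d_2$ corruptions.
\end{itemize}
Suppose that exactly one formula is satisfiable. Then its explanation has at most $q$ corruptions, and $d_A(\lambda)\ge(a+c)B>Cq$. So the decoder outputs $\hat\lambda=0$ if the first formula is the satisfiable one, and $\hat\lambda=1$ if the second is.

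Given a formula, apply this test to the two ways of fixing one variable. Keep the first if $\hat\lambda=0$ and the second otherwise. A satisfiable formula stays satisfiable. Fixing all variables in turn decides SAT.
\end{proof}

For a loopless multigraph $G$, let $\uncut(G)$ be the least fraction of edges that a bipartition leaves uncut. We use the following consequence of \cite{KKMO,MOO}. Under the UGC, for every $K$ there is a rational $\eta>0$ such that it is NP-hard to distinguish $\uncut(G)\le\eta$ from $\uncut(G)\ge K\eta$.

\begin{lemma}\label{lem:gap}
Assume the UGC, and fix a rational $\delta\in(0,1/2)$. Then the library $\{x+y\}$ admits a map as in Lemma~\ref{lem:select} with $(a,b,c)=(1,\,1+\delta,\,2-\delta)$.
\end{lemma}

\begin{proof}
Take $K=8/\delta^2$, the corresponding $\eta$, and $h=\lceil1/\eta\rceil$. Given $G=(V,E)$, let $\mu$ be the distribution on $V$ proportional to degree. Define a random pair $(w,w')$ in $V^h$ as follows. Pick $j\in[h]$ uniformly, let $(w_j,w'_j)$ be a uniformly random oriented edge, and let the other coordinates $w_i=w'_i$ be independent with law $\mu$.

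The unknowns are $\lambda$, $\bar\lambda$, and $x_w$ for $w\in V^h$. The rows, with weights, are
\[
\begin{array}{ll}
\lambda+\bar\lambda &\text{with weight }2,\\
x_w+\lambda\ \text{ and }\ x_w+\bar\lambda &\text{each with weight }\mu^{\otimes h}(w),\\
x_w+x_{w'} &\text{with weight }(\delta/\eta)\,\Prb(w,w').
\end{array}
\]
Since $h$ is constant, the weights have a polynomially bounded common denominator $B$. Repeat each row $B$ times its weight.

If $\sigma\colon V\to\{\pm1\}$ leaves at most an $\eta$ fraction of edges uncut, take $\lambda=1$, $\bar\lambda=-1$ and $x_w=\prod_j\sigma(w_j)$. The nonzero rows have total weight at most $1+\delta$.

Conversely, take any vector with $\lambda=1$. If $\bar\lambda\neq-1$, the nonzero rows have weight at least $2$. Otherwise put $g(w)=x_w$ if $x_w=\pm1$, and $g(w)=0$ if not. Let
\[
\xi=\Prb\bigl(g(w)\neq0\bigr),\qquad \beta=\Prb\bigl(g(w)+g(w')\neq0\bigr).
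\]
Since $x_w+x_{w'}=0$ implies $g(w)+g(w')=0$, the nonzero rows have weight at least $2-\xi+\delta\beta/\eta$. This is always at least $1$. It remains to show that $\uncut(G)\ge K\eta$ and $\xi\ge\delta$ imply $\beta\ge\eta/\delta$.

Let $\beta_j$ be the value of $\beta$ conditional on the choice of $j$, and let $p_j(u)=\Prb(g(w)\ne0\mid w_j=u)$. The functions $p_j(w_j)-\xi$ are the projections of $1_{\{g\neq0\}}-\xi$ onto mutually orthogonal subspaces, so $\sum_j\Var_\mu(p_j)\le1/4$. By Markov's inequality, some $j$ has both $\beta_j\le2\beta$ and $\Var_\mu(p_j)\le1/h$. Fix this $j$.

Choosing the other coordinates at random turns $g$ into a random function $V\to\{0,\pm1\}$. We round it by correlated sampling \cite{KT}. Draw independent copies $g_1,g_2,\dots$, and let $\sigma(u)$ be the first nonzero value among $g_1(u),g_2(u),\dots$, or $1$ if there is none. For an edge $uv$, look at the first copy that is nonzero at $u$ or at $v$. The edge is cut if the two values of this copy sum to zero. Hence, when $p_j(u)>0$,
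\[
\Prb\bigl(\sigma(u)=\sigma(v)\bigr)\le\frac{\Prb\bigl(g_1(u)+g_1(v)\neq0\bigr)}{p_j(u)} .
\]
By Chebyshev's inequality, the vertices with $p_j(u)<\delta/2$ have $\mu$-measure at most $4/(h\delta^2)$. Averaging over oriented edges gives
\[
\frac{8\eta}{\delta^2}\le\uncut(G)\le\frac{2\beta_j}{\delta}+\frac4{h\delta^2}\le\frac{4\beta}\delta+\frac{4\eta}{\delta^2}.
\]
Thus $\beta\ge\eta/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Combine Lemmas~\ref{lem:select} and~\ref{lem:gap}, with $\delta$ so small that $(3-\delta)/(1+\delta)>3-\varepsilon$.
\end{proof}

\subsection{The Trichotomy}

\begin{theorem}\label{thm:tri}
Assume $\PneNP$. There is an absolute constant $\varepsilon_0>0$ such that the following holds for every sensor library $\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item If every form in $\Gamma$ is $ax$ or $a(x-y)$, then $\Gamma$ has a $2$-decoder.
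\item If every form has at most two variables and some gain differs from $1$, then $\Gamma$ has a $3$-decoder and no $(2+\varepsilon_0)$-decoder. If moreover the multiplicative group generated by the gains contains $-1$ and the UGC holds, then $\Gamma$ has no $(3-\varepsilon)$-decoder for any $\varepsilon>0$.
\item If some form has three or more variables, then $\Gamma$ has no $C$-decoder for any constant $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), divide each row by its coefficient $a$ and apply Corollary~\ref{cor:signed} below. The decoder in (b) is Theorem~\ref{thm:decode}. We prove the lower bounds.

\emph{Simulation.} Say that $\Gamma$ \emph{simulates} a matrix $A'$ if we can construct in polynomial time $\Gamma$-matrices $H$ (hard rows) and $J$ (soft rows), a linear map $P$ and an invertible diagonal matrix $\Lambda$, such that $P$ maps $\ker H$ onto the signal space of $A'$ and $J=\Lambda A'P$ on $\ker H$. A $C$-decoder for $\Gamma$ then decodes $A'$. Indeed, let $A$ consist of $J$ and $\lfloor Cq\rfloor+1$ copies of $H$, and replace the data $y'$ by $(\Lambda y',0)$. Every $v$ with $\|Av\|_0\le Cq$ lies in $\ker H$ and has $\|A'Pv\|_0\le Cq$. So $P$ maps $\cN_{Cq}(A)$ into $\cN_{Cq}(A')$, and we apply $P$ to the output.

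\emph{Part (b).} Let $\gamma\neq1$ be a gain, and let $g$ lie in the group generated by the gains. A chain of hard rows, each multiplying or dividing by a gain, defines a new unknown $y'=(g/\gamma)y$. The soft row $x-\gamma y'$ then simulates $x-gy$. Taking $g=-1$ and using Theorem~\ref{thm:three} proves the last claim in (b).

For the first claim we may use all rows $x-\gamma^jy$ with $j\ge0$ polynomially bounded. By the PCP theorem \cite{ALMSS} and the standard local reductions, there is $\eta_0>0$ with the following property, both for 3SAT and for not-all-equal 3SAT. Given $M$ clauses, each on three distinct variables, it is NP-hard to distinguish $u=0$ from $u\ge\eta_0M$, where $u$ is the least number of violated clauses. Let $n_i$ be the number of clauses containing variable $i$, so that $\sum_in_i=3M$.

Suppose $\gamma\neq-1$. Then the powers of $\gamma$ are distinct, and we give each literal $t$ its own power $\gamma_t$. For variable $i$, take an unknown $x_i$ and $n_i$ copies of $x_i-\gamma_t\lambda$ for each of its two literals. For a clause, take an unknown $z$, three copies of $z-\gamma_t\lambda$ for each of its three literals, and the row $z-x_i$ for each of its three variables. Set $\lambda=1$. If an unknown equals none of its own powers, then moving it to one of them zeroes at least as many rows as it disturbs. So we may assume that each unknown equals one of its own powers. The rows involving $\lambda$ then contribute $3M+6M$ nonzero entries. For the best choice of $z$, a clause contributes $2$ more if it is satisfied and $3$ more if it is not. Hence $d_A(\lambda)=11M+u$.

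Suppose $\gamma=-1$, and use not-all-equal clauses. Take $2n_i$ copies each of $x_i-\lambda$ and $x_i+\lambda$. For each clause, take the three pairwise sums of its literals, where a negated literal is $-x_i$. As before, we may assume $x_i=\pm1$. A clause contributes $1$ if it is satisfied and $3$ if it is not, so $d_A(\lambda)=7M+2u$.

In both cases Lemma~\ref{lem:select}, with $B=M$, excludes a $(2+\eta_0/12)$-decoder.

\emph{Part (c).} Consider first the library $\{x,\ x+y-z\}$. For every integer $c>1$, it is NP-hard to distinguish set systems that have an exact cover by $B$ sets from those in which every cover has at least $cB$ sets \cite{BGLR,ABSS}. Take an unknown $x_j$ and a row $x_j$ for each set $j$. For each element, impose that the $x_j$ of the sets containing it sum to $\lambda$. This is done with unknowns for the partial sums, starting from an unknown required to be zero, and with each of the resulting rows repeated $cB$ times. An exact cover gives $d_A(\lambda)\le B$. A vector with $\lambda=1$ either violates a repeated row or has nonzero $x_j$ on a cover, so in the other case $d_A(\lambda)\ge cB$. Lemma~\ref{lem:select}, with $a=0$ and $b=1$, excludes every $C<c$.

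It remains to simulate this library by a form $\phi=a_1x_1+\dots+a_hx_h$ with $h\ge3$. Introduce unknowns $o_0,\dots,o_h$, and impose $\phi=0$ as a hard row on every ordered $h$-tuple of distinct ones. Comparing two tuples that differ only in their first entry shows that the $o_i$ are all equal. If $\sum a_i\neq0$, they are zero. If $\sum a_i=0$, every row is invariant under a common shift of the unknowns. In both cases, let $P$ read each unknown relative to $o_0$. Filling slots of $\phi$ with the $o_i$ then has the effect of setting those slots to zero. With new unknowns $u'$ and $v'$, the hard rows
\[
a_1u'+a_3u=0,\qquad a_2v'+a_3v=0,\qquad a_1u'+a_2v'+a_3w=0
\]
express $w=u+v$. Two such additions define an unknown $t$ by $t+z=x+y$. The soft rows $a_1t$ and $a_1x$ simulate $x+y-z$ and $x$.
\end{proof}

\section{Computing the Robust Subspace}\label{sec:compute}

Algorithm~\ref{alg:decode} does not say which features of its output can be trusted. The next theorem provides this information. Taking $k=3q$ in it gives an explicit subspace on which the output is correct.

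\begin{theorem}\label{thm:compute}
Let $A$ be rational with at most two nonzero entries per row, and let $1\le k\le m$ be an integer. In polynomial time one can compute a subspace $\cV$ with
\[
\cR_{2k}\subseteq\cV\subseteq\cR_k ,
\]
together with $O(k^3\log m)$ sets $T\subseteq[m]$, each satisfying $\cV\subseteq\rspan(A_T)$, such that any $k$ rows avoid at least one of the sets. Under the UGC and $\PneNP$, $\cR_{2k}$ cannot be replaced by $\cR_{(2-\varepsilon)k}$ for any $\varepsilon>0$.
\end{theorem}

The main step extends the primal--dual method of Goemans and Williamson \cite{GW} from cuts to kernel vectors. Write $a_i^\top$ for the rows of $A$.

\begin{lemma}\label{lem:pd}
Let $A$ be as in Theorem~\ref{thm:compute}. Given a rational subspace $\cV\subseteq\rspan(A)$ and positive lengths, one can find in polynomial time a set $T$ with $\cV\subseteq\rspan(A_T)$, vectors $z_j\notin\cV^\perp$, and numbers $\pi_j\ge0$, such that
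\begin{equation}\label{eq:pd}
\sum_{j:\ a_i^\top z_j\neq0}\pi_j\le\ell_i\quad\text{for all }i,\qquad\quad \ell(T)\le2\sum_j\pi_j .
\end{equation}
\end{lemma}

\begin{proof}
For any set $T$ of rows, $\ker(A_T)$ has a basis of vectors with disjoint supports. This is because, on each component of the graph formed by $T$, a kernel vector is determined by a single coordinate. Call a basis vector \emph{active} if it is not in $\cV^\perp$. An active vector $z$ has $Az\ne0$.

Start from $T=\emptyset$. While there are active vectors, give each of them a new number $\pi_j=0$, and raise these numbers at the same rate. Stop when the first inequality in \eqref{eq:pd} is tight for a row that is not orthogonal to some active vector, and add that row to $T$. Each round increases the rank of $A_T$, and at the end $\cV\subseteq\rspan(A_T)$. Now scan the rows of $T$ in reverse order, and delete each one that is not needed for this inclusion. Call the result $T^*$.

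Every row of $T^*$ is tight, so $\ell(T^*)=\sum_j\pi_j\,|T^*\cap\supp(Az_j)|$. It is enough to show that, in a round with $a$ active vectors, the sum of $|T^*\cap\supp(Az)|$ over the active $z$ is at most $2a$.

Let $T$ be the set at the start of the round, and put $F=T^*\setminus T$. Rows of $T$ contribute nothing. Let $\psi$ send a vector to the list of its inner products with the basis of $\ker(A_T)$, so that $\ker\psi=\rspan(A_T)$. Each $\psi(a_i)$ has at most two nonzero entries. By the order of deletion, the vectors $\psi(a_i)$ with $i\in F$ form a minimal family whose span contains $\psi(\cV)$. In particular, they are independent.

The space $\psi(\cV)$ vanishes on inactive coordinates. So an inactive coordinate cannot be nonzero in exactly one member of the family, since that member would never be needed. Let $b$ be the number of inactive coordinates that are nonzero in some member. Independence gives $|F|\le a+b$. The number of nonzero entries in active coordinates is therefore at most $2|F|-2b\le2a$.
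\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Start from $\cV=\rspan(A)$, and run the reweighting of Lemma~\ref{lem:mw}, using Lemma~\ref{lem:pd} in every round. If some $z_j$ has $\|Az_j\|_0\le2k$, replace $\cV$ by $\cV\cap z_j^\perp$ and restart. This happens at most $n$ times, and it preserves $\cR_{2k}\subseteq\cV$ by \eqref{eq:Nk}.

In any other round, summing the first inequality of \eqref{eq:pd} over $i$ gives $(2k+1)\sum_j\pi_j\le\ell([m])$. So $T$ satisfies \eqref{eq:short}. Once a run is completed, any $k$ rows avoid one of its sets, and hence $\cV\subseteq\cR_k$.

For the last claim, use Lemma~\ref{lem:gap} with small $\delta$ and $k=\lfloor(1+\delta)B\rfloor$. A subspace between $\cR_{(2-\varepsilon)k}$ and $\cR_k$ contains $\mathbf 1_\lambda$ exactly when the formula is unsatisfiable.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $A$ be as in Theorem~\ref{thm:compute}, and let $y$ be a rational vector of the form \eqref{eq:model}. In polynomial time one can list $O(q^3\log m)$ vectors, one of which lies in $\xS+\cN_{2q}$. If $\cR_{2q}=\R^n$, then $\xS$ can be recovered exactly in polynomial time.
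\end{corollary}

\begin{proof}
Take $k=q$. For each set $T$, list a solution of $A_Tx=y_T$ if there is one. Some $T$ avoids the corruptions, and its solution differs from $\xS$ by an element of $\ker(A_T)\subseteq\cV^\perp\subseteq\cN_{2q}$. If $\cN_{2q}=\{0\}$, then $\xS$ is on the list and is the only vector with $\|y-Ax\|_0\le q$.
\end{proof}

So the obstacle in Theorem~\ref{thm:three} lies entirely in choosing among a few candidates. In exact recovery a candidate can be checked against the data. In partial recovery such a check would require fitting the unknowns that are not robust.

\section{\texorpdfstring{$\ell_1$}{l1} Decoding}\label{sec:l1}

In this section $A$ is an arbitrary nonzero real matrix. A nonzero vector in $\range(A)$ is \emph{elementary} if its support is minimal. The \emph{circuit imbalance} $\kappa$ is the largest ratio $|g_i/g_j|$ of two nonzero entries of an elementary vector \cite{ENV}. Every vector in $\range(A)$ is a sum of elementary vectors, each of which agrees with it in sign wherever that elementary vector is nonzero \cite{Rock}.

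\begin{theorem}\label{thm:l1}
In the model \eqref{eq:model}, every minimizer $\hat x$ of $\|y-Ax\|_1$ satisfies $\hat x-\xS\in\cN_{(1+\kappa)q}$.
\end{theorem}

\begin{proof}
By optimality, there is $u\perp\range(A)$ with $\|u\|_\infty\le1$ and $u_i=\sign(A\hat x-y)_i$ whenever $(A\hat x-y)_i\neq0$. Decompose $A(\hat x-\xS)$ into elementary vectors as above, and let $g$ be one of them. Outside $S=\supp(e)$, the vectors $A\hat x-y$ and $A(\hat x-\xS)$ coincide, so $u_ig_i=|g_i|$ there. Hence
\[
0=u^\top g\ge\|g_{S^c}\|_1-\|g_S\|_1 .
\]
It follows that $|\supp(g)\setminus S|\le\kappa\,|\supp(g)\cap S|$, and so $\|g\|_0\le(1+\kappa)q$. The claim follows from \eqref{eq:Nk}, since $\ker(A)\subseteq\cN_{(1+\kappa)q}$.
\end{proof}

\begin{corollary}\label{cor:signed}
$\ell_1$ decoding is a $2$-decoder for the library $\{x,\ x-y\}$ and a $3$-decoder for the library $\{x,\ x-y,\ x+y\}$.
\end{corollary}

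\begin{proof}
Let $T$ be the zero set of an elementary vector $g$. Working component by component, $\ker(A_T)$ has a basis with entries in $\{0,1\}$ for the first library, and in $\{0,\pm1\}$ for the second. Some basis vector $z$ has $Az\neq0$, and by minimality $g$ is a multiple of $Az$. So $\kappa=1$ and $\kappa\le2$, respectively.
\end{proof}

We now allow the decoder to minimize $\sum_iw_i|y_i-a_i^\top x|$ with any positive weights. A matroid is \emph{regular} if it is represented by a totally unimodular matrix.

\begin{theorem}\label{thm:regular}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The matroid of the rows of $A$ is regular.
\item For every $A'$ obtained from $A$ by repeating and deleting rows, and for every $q$, there are positive weights such that, for all $\xS$ and all $q$-sparse $e$, every weighted $\ell_1$ minimizer lies in $\xS+\cN_{2q}(A')$.
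\end{enumerate}
\end{theorem}

\begin{proof}
We use two classical facts \cite[Chapter 6]{Oxley}. A real representation of a regular matroid is unique up to a change of basis and a rescaling of its vectors. A real-representable matroid that is not regular has the four-point line $U_{2,4}$ as a minor.

Assume (i). After rescaling the rows, the range of $A$ is that of a totally unimodular matrix, and the same holds for $A'$. Then $\kappa=1$, and Theorem~\ref{thm:l1} gives (ii).

Assume that (i) fails. Then there are a set $I$ of rows and four more rows whose images $\bar a_1,\dots,\bar a_4$ modulo $\rspan(A_I)$ are pairwise independent and span a plane. Let $A'$ contain each of the four rows $5$ times and each row of $I$ $15$ times, and take $q=7$. Every nonzero $g\in\range(A')$ has at least $15$ nonzero entries, so $\cN_{2q}(A')=\ker(A')$. Applying (ii) with $\xS=0$ and $e=g_S$ gives weights with
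\begin{equation}\label{eq:nsp}
\sum_{i\in S}w_i|g_i|<\sum_{i\notin S}w_i|g_i|\qquad\text{for all }0\ne g\in\range(A')\text{ and }|S|\le q .
\end{equation}
These inequalities are linear in $w$ and invariant under permuting the copies of a row. By averaging, we may assume that copies have equal weights, which we absorb into the rows.

Put $p_{ij}=\det(\bar a_i,\bar a_j)$. For each $j$, some $g$ vanishes on $I$ and equals $p_{ij}$ on the copies of the $i$th row. Let $\alpha_1\ge\alpha_2\ge\alpha_3$ be the three numbers $|p_{ij}|$ with $i\neq j$. Then \eqref{eq:nsp} gives $5\alpha_1+2\alpha_2<3\alpha_2+5\alpha_3$, so $\alpha_3>\frac45\alpha_1$. Consequently, any two of
\[
|p_{12}p_{34}|,\qquad|p_{13}p_{24}|,\qquad|p_{14}p_{23}|
\]
have ratio greater than $16/25$. But the identity $p_{12}p_{34}-p_{13}p_{24}+p_{14}p_{23}=0$ says that the largest is the sum of the other two. This is a contradiction.
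\end{proof}

\begin{remark}
Weighted $\ell_1$ decoding cannot replace Algorithm~\ref{alg:decode}. Let $q\ge4$ and $m=4q-2$, and take the rows $(1,t^i)$ for $i\in[m]$, with $t>m^2$. Then $\cR_{3q}\supseteq\cR_{m-2}=\R^2$. Weights that always recover $\xS$ must satisfy \eqref{eq:nsp}. If $\alpha_1\ge\dots\ge\alpha_m$ are the numbers $w_i|g_i|$, this gives $\alpha_1<\alpha_{2q}+\dots+\alpha_m\le m\alpha_{2q}$. Apply it to the two columns. The $2q$ largest of the $w_i$ are within a factor $m$ of each other, and so are the $2q$ largest of the $w_it^i$. These two index sets share at least two indices, which forces $t<m^2$, a contradiction.
\end{remark}

\section{Stylized Applications}\label{sec:apps}

\subsection{Robust Network Tomography}

Here the unknowns are link delays, and each probe reports the total delay along a path. Suppose first that the network is a rooted tree and that all probes travel away from the root. In terms of the delays from the root, each probe is a direct reading or a difference. Since $\kappa$ depends only on the range of $A$, plain $\ell_1$ decoding recovers every link and every aggregate of links that is robust in the sense of \cite{HRAT}.

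Suppose next that the network is a star and that probes, possibly repeated, travel from leaf to leaf. This is exactly the library $\{x+y\}$. Plain $\ell_1$ decoding recovers the projection onto $\cR_{3q}$. Under the hypotheses of Theorem~\ref{thm:three}, no polynomial-time method guarantees a better constant.

\subsection{Phasor Measurements}

A phasor measurement unit reports a complex bus voltage $V_u$ or a line current $\alpha V_u+\beta V_v$, where $\alpha$ and $\beta$ are nonzero complex numbers determined by the line. For rational data this is case (L) of Definition~\ref{def:pair} with $s=2$. So for any grid and any placement of the units, Algorithm~\ref{alg:decode} withstands $q$ forged phasors on every linear quantity that remains observable after the loss of any $3q$ phasors.

\section{Relation to Other Recovery Problems}\label{sec:related}

\subsection{Fitting Inconsistent Equations}

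For equations in two variables, the $\ell_0$ problem is fixed-parameter tractable in $q$ \cite{DJOOW}, and so is its finite-alphabet analogue \cite{IWY}. These algorithms take time at least exponential in $q$. Under the UGC, the $\ell_0$ objective is NP-hard to approximate within any constant, even for differences \cite{OWZ}. Theorem~\ref{thm:decode} therefore cannot be expected to follow from approximate $\ell_0$ decoding. It relies on the observation in \cite{HRAT} that ambiguities can be chained.

Kudria and Luo \cite{KL} recently proved randomized NP-hardness of bounded distance decoding inside the unique decoding radius. There the promise concerns the minimum distance, whereas ours concerns a single unknown. Corollary~\ref{cor:exact} and Theorem~\ref{thm:tri}(b) show that the two promises lead to different complexities for pairwise measurements, unless $\PeqNP$.

Total unimodularity has been used to show that $\ell_1$ relaxations are exact for security indices of power networks \cite{SSJ}, and sparse recovery over incidence matrices is studied in \cite{ZKVRM}. The case $\kappa=1$ of Theorem~\ref{thm:l1} is a partial-recovery version of the same phenomenon. Roy et al.\ \cite{Roy} give a nullspace-type sufficient condition for $\ell_1$ decoding to recover a prescribed component of the signal. Theorems~\ref{thm:l1} and~\ref{thm:regular} instead compare $\ell_1$ decoding with the robust subspace itself.

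\subsection{Compressed Sensing}

Lemma~\ref{lem:pd} also applies on the parity-check side.

\begin{corollary}\label{cor:cs}
Let $F$ be rational with at most two nonzero entries per column. Given a rational vector $b=Fe$, one can find in polynomial time a solution of $F\hat e=b$ with $\|\hat e\|_0\le2\|e\|_0$. Hence matrices $A$ given together with such an $F$ satisfying $\range(A)=\ker(F)$ have a $3$-decoder.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:pd} to $F^\top$, with $\cV=\Span\{b\}$ and unit lengths. Each $z_j$ has $z_j^\top Fe\neq0$, so $F^\top z_j$ is nonzero somewhere on $\supp(e)$. By \eqref{eq:pd}, $\sum_j\pi_j\le\|e\|_0$ and $|T|\le2\|e\|_0$, and the columns indexed by $T$ span $b$. For the second claim, take $b=Fy$ and solve $A\hat x=y-\hat e$. Then $\|A(\hat x-\xS)\|_0=\|e-\hat e\|_0\le3q$.
\end{proof}

This covers link flows that obey conservation laws with arbitrary gains and losses.

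\section{Conclusion}

The subspaces $\cR_k$ measure the computational limits of robust recovery as well as its information-theoretic limits. For pairwise measurements, $2q$ deletions describe what the data determine, and $3q$ deletions describe what can be guaranteed in polynomial time, with optimality conditional on the UGC and $\PneNP$. Unless $\PeqNP$, only direct readings and differences avoid a loss, and one sensor type in three variables makes the loss unbounded. We do not know the best constant for pairwise libraries whose gains generate a nontrivial group without $-1$. By Theorem~\ref{thm:tri}, it lies in $(2,3]$. We have also left open how to make Algorithm~\ref{alg:decode} stable under small dense noise.

\end{document}
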